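# On the Scheduling Error of Differentially Private Federated Learning in Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, we revisit the private federated learning scheme of Tavangaran et al., in which a fixed set of scheduled users minimizes a strongly convex loss on behalf of all users. Their bound on the optimality gap has a scheduling term of order $\beta^2$, where $\beta$ is the unscheduled fraction of the data. We keep the algorithm unchanged and use the fact that, in their model, the samples are i.i.d. and the schedule ignores their values. Above a noise threshold, we reduce $\beta^2$ to $O(\beta/K_{\rm a})$, where $K_{\rm a}$ is the number of scheduled samples. This holds in every dimension $d$ and for any number of rounds, even if the sample losses are not convex and their gradients are not Lipschitz. The threshold is sharp up to a constant: below it, the worst-case long-run term is at least of order $\min\{\beta^2,\beta d/K_{\rm a}\}$. We also show that the best choice of noise, step size and number of rounds gives a gap of order $\min\{\beta^2,\beta\sqrt d/K_{\rm a}\}$, up to a factor $\sqrt{\log K_{\rm a}}$.

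**Index Terms**—Differential privacy, federated learning, user scheduling, optimality gap, lower bounds.

## I. Introduction

A wireless cell usually has fewer resource blocks than users. A Federated Learning (FL) system therefore trains on part of the data, although its model should serve everyone. If Differential Privacy (DP) is required, the scheduled users also add noise to their updates.

Building on [2], Tavangaran et al. [1] bounded both effects in a system with multiple base stations. Their main theorem contains a noise term and separate scheduling terms proportional to $\beta^2$. The theory of biased gradient methods [3] relaxes the convergence condition of that theorem but keeps an error floor of the same order. Floors of this kind are unavoidable when an adversary chooses the missing users [4].

More is known for independent and identically distributed (i.i.d.) data. Optimal private rates are available for convex sample losses [5], and near-optimal ones for sample losses with bounded, Lipschitz Hessians [6]. Neither condition is assumed in [1]. Without them, the iterates can overfit the scheduled samples. DP limits such overfitting [7]–[9], but the resulting bounds grow with the privacy leakage and hence with the number of rounds. The time-uniform results in [10]–[12] either pay for the full gradient norm or need regularity of each sample loss.

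In the other direction, overfitting of order $d/K_{\rm a}$ is known for empirical risk minimization [13] and for noiseless gradient descent [14]. Lower bounds that allow noise, such as [15], use an analyst who remembers all answers and may ask arbitrary queries.

However, these results do not determine how the DP noise affects the scheduling error of the algorithm in [1]. We show that this is governed by a signal-to-noise ratio $\Theta$.

First, we improve the scheduling terms of [1, Theorem 1] (Theorem 1). For small $\Theta$, they depend neither on the dimension nor on the accumulated leakage. We also give a version that needs no uniform bound on the gradients (Theorem 2).

Next, we prove lower bounds for the same algorithm (Theorem 3). They show that the long-run scheduling error jumps when $\Theta$ crosses a window of constant size. We then determine the best noise level (Corollary 1) and the effect of averaging (Corollary 2). To our knowledge, the time-uniform bound and the lower bounds are new.

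The proofs use several known ideas. Lemma 1 combines exchangeable pairs [16] with the principle that privacy implies generalization [7]–[9]. Lemma 2 uses a shifted coupling as in [12], [17], and its self-bounding step resembles high-temperature arguments for particle systems [18]. Lemma 3 is a max-information argument [19]. The lower bound adapts the code-indexed losses of [13], to which we add a decoder that works in the presence of noise.

*Notation:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. We write $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. System Model

We recall the parts of the model in [1] that enter the convergence analysis.

### A. Differential Privacy Model

**Definition 1** ([20])**.** A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if changing one sample changes its output law by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for all $\alpha>1$.

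Adding $\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ to a query of sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP. These leakages add under adaptive composition [20].

### B. Federated Learning Model

User $i$ of base station $s$ holds $K_{s,i}$ samples, has noise level $\sigma_{s,i}$, and is scheduled if $a_{s,i}=1$. Let $\mathbf x_1,\dots,\mathbf x_K$ be all samples. Each sample loss $l_k(\mathbf w)=l(\mathbf w,\mathbf x_k)$ is continuously differentiable on $\mathbb R^d$. The global loss is $f=\frac1K\sum_k l_k$.

> **Algorithm 1** (from [1]). Start from a fixed $\mathbf w_0$. For $t=0,\dots,T-1$:
> 1. The main server sends $\mathbf w_t$ to the users through the base stations.
> 2. Each scheduled user averages its sample gradients, adds $\mathcal N(\mathbf 0,\sigma_{s,i}^2\mathbf I_d)$, and takes a gradient step of size $\lambda$.
> 3. The base stations, and then the main server, average the results in proportion to sample counts. This gives $\mathbf w_{t+1}$.

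Let $\mathcal A\subset[K]$ index the scheduled samples, with $1\le K_{\rm a}=|\mathcal A|<K$. Algorithm 1 is the recursion

$$\mathbf w_{t+1}=\mathbf w_t-\lambda\big(\nabla f(\mathbf w_t)+\mathbf b(\mathbf w_t)+\sigma\mathbf z_t\big).\tag{1}$$

Here the $\mathbf z_t$ are independent standard Gaussian vectors, and

$$\mathbf b=\frac1{K_{\rm a}}\sum_{k\in\mathcal A}\nabla l_k-\nabla f,\qquad \sigma^2=\sum_{s,i}\Big(\frac{K_{s,i}a_{s,i}\sigma_{s,i}}{K_{\rm a}}\Big)^2>0 .$$

We write $\tilde{\mathbf w}_t$ for the *full-participation run*, which is (1) with $\mathbf b=\mathbf 0$, the same start and the same noise.

**Assumption 1.** $\|\nabla l(\mathbf w,\mathbf x)-\nabla l(\mathbf w,\mathbf x')\|\le 2G$ for all $\mathbf w,\mathbf x,\mathbf x'$.

This is weaker than the bound $\|\nabla l\|\le G$ used for privacy in [1]. Unlike that bound, it is compatible with strong convexity on $\mathbb R^d$. It gives the same leakage $\rho_{s,i}=2TG^2/(K_{s,i}\sigma_{s,i})^2$ for each user. The sequence of global models has leakage

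$$\rho=\frac{2TG^2}{K_{\rm a}^2\sigma^2}.$$

**Assumption 2.** The pooled samples are fixed, and $\mathcal A$ is a uniformly random subset of size $K_{\rm a}$, independent of the noise.

In [1], the samples are i.i.d., and the schedulers use only sample counts, channels and noise levels. Conditioning on the unordered pooled data then gives Assumption 2. The proof of [1, Theorem 1] does not use this property, but some such property is needed to improve on $\beta^2$. For example, if $l_k=\frac\mu2\|\mathbf w\|^2\pm Gw_1$ with the plus sign exactly on $\mathcal A$, then $\|\mathbf b\|=2(1-K_{\rm a}/K)G$ everywhere.

## III. Convergence Analysis

The next two assumptions collect the hypotheses of [1, Theorem 1].

**Assumption 3.** The global loss is twice continuously differentiable, with $\mu\mathbf I_d\preceq\nabla^2f\preceq L\mathbf I_d$ and $\mu>0$. Its minimizer is $\mathbf w^*$.

**Assumption 4.** $\|\nabla l_k(\mathbf w)\|^2\le\xi_1+\xi_2\|\nabla f(\mathbf w)\|^2$ for all $k$ and $\mathbf w$.

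Throughout, $0<\lambda\le1/L$ and $\Delta_t=f(\mathbf w_t)-f(\mathbf w^*)$. Expectations are over $\mathcal A$ and the noise. We set

$$\beta=1-\frac{K_{\rm a}}K,\qquad v=\frac\beta{K_{\rm a}},\qquad n=\beta K_{\rm a},\qquad \eta=\lambda\mu,\qquad \Theta=\frac{vG^2}{\eta\sigma^2}.$$

Thus $\beta^2=vn$. The number $n\ge\frac12$ is within a factor two of $\min\{K_{\rm a},K-K_{\rm a}\}$.

For $\lambda=1/L$, [1, Theorem 1] states that

$$\mathbb E\Delta_{t+1}\le\Big(1-\frac\mu L+4\beta^2\xi_2\Big)\mathbb E\Delta_t+\frac{2\beta^2\xi_1}L+\frac{d\sigma^2}{2L}.\tag{2}$$

**Theorem 1.** *There are absolute constants $\Theta_->0$ and $C$ with the following property. Let Assumptions 1–4 hold, and put $\gamma=CvD$, where*

$$D=\begin{cases}1,&\Theta\le\Theta_-,\\[2pt] \min\big\{n,\ 1+\Theta\eta T,\ d\ln(e+n\Theta/\eta)\big\},&\Theta>\Theta_-.\end{cases}$$

*Then, for all $t<T$ and every $\tau\ge0$ with $\tau\gamma\xi_2\le1$,*

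$$\mathbb E\Delta_{t+1}\le C_1\,\mathbb E\Delta_t+C_2+C_3,$$

*where*

$$C_1=1-\eta(1-\tau\gamma\xi_2),\qquad C_2=\frac{\lambda\gamma}2\big(\tau\xi_1+2G^2e^{-\tau}\big),\qquad C_3=\frac{L\lambda^2d\sigma^2}2.$$

*Moreover, $\mathbb E\|\mathbf w_t-\tilde{\mathbf w}_t\|^2\le2\gamma G^2/\mu^2$ for all $t\le T$.*

*Proof.* See Appendix A. ∎

The choice $\tau=0$ is always allowed. If $\xi_1>0$, the choice $\tau=\ln(e+G^2/\xi_1)$, when allowed, gives $C_2=O(\lambda\tau\gamma\xi_1)$. Up to this logarithm, the coefficient $\beta^2$ in (2) is multiplied by $D/n$. For $\Theta\le\Theta_-$, the gain is of order $n$, however large $d$, $T$ and $\rho$ are.

In all cases $\gamma=O(\beta/K_{\rm a}+\beta^2\rho)$, because $v\Theta\eta T=\beta^2\rho/2$. This part of the theorem is a finite-population form of the bounds in [7]–[9], and it vanishes as participation becomes complete. It also has a version without Assumption 1.

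**Theorem 2.** *Let Assumptions 2–4 hold and let $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, put*

$$\Xi=\xi_1+\xi_2\Big(\frac{\Delta_0}{\lambda T}+L\lambda d\sigma^2\Big),\qquad \varepsilon=C\Big(v+\frac{v^2T\,\Xi}{\delta\sigma^2}\Big)\ln\frac{4T}\delta .$$

*If $\varepsilon\xi_2\le\frac12$, there is an event $\mathcal G$ of probability at least $1-\delta$ such that*

$$\mathbb E[\Delta_T\mathbb 1_{\mathcal G}]\le\Big(1-\frac\eta2\Big)^T\Delta_0+\frac{\varepsilon\xi_1+L\lambda d\sigma^2}\mu .$$

*Proof.* See Appendix B. ∎

## IV. Worst-Case Scheduling Error

We now examine how far Theorem 1 can be improved. For even $T$, write

$$\operatorname{avg}X_t=\frac2T\sum_{t=T/2}^{T-1}\mathbb EX_t .$$

Consider all instances that satisfy Assumptions 1–3 and $\|\mathbf w_0-\mathbf w^*\|\le G/\mu$. They satisfy Assumption 4 with $\xi_1=8G^2$ and $\xi_2=2$. In units of $vG^2/\mu$, their worst-case scheduling error and optimality gap are

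$$\mathsf S=\frac{\mu}{vG^2}\,\sup\ \mu\operatorname{avg}\|\mathbf w_t-\tilde{\mathbf w}_t\|^2,\qquad \mathsf E=\frac\mu{vG^2}\,\sup\ \operatorname{avg}\Delta_t .$$

In these units, the scheduling floor given by (2) is at least of order $n$.

**Theorem 3.** *There is an absolute constant $\Theta_+$ with the following property. Let $\eta\le\frac12$ and $\eta T\ge20$, and put*

$$D_*=\begin{cases}1,&\Theta<\Theta_+,\\[2pt] \min\big\{n,\ d,\ \Theta+\Theta^{-1}\ln(\eta T)\big\},&\Theta\ge\Theta_+.\end{cases}$$

*Then*

$$cD_*\le\mathsf S\le CD,\qquad c\Big(\frac d\Theta+D_*\Big)\le\mathsf E\le C\Big(\frac d\Theta+D+\frac{e^{-\eta T/8}}v\Big).$$

*The lower bounds hold already for $f=\frac\mu2\|\mathbf w\|^2$ and $\mathbf w_0=\mathbf 0$.*

*Proof.* See Appendix C. ∎

The bounds on $\mathsf S$ meet in the following regimes.

| Ratio $\Theta$ | Horizon | Order of $\mathsf S$ | Tight up to |
|---|---|---|---|
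| $\Theta\le\Theta_-$ | any $\eta T\ge20$ | $1$ | a constant |
| $\Theta\le d$ | $20\le\eta T=O(1)$ | $\min\{n,1+\Theta\}$ | a constant |
| $\Theta\ge d$ | any $\eta T\ge20$ | $\min\{n,d\}$ | $\ln(e+n\Theta/\eta)$ |
| $\Theta\ge\Theta_+$ | $T\to\infty$ | $\min\{n,d\}$ | $\ln(e+n\Theta/\eta)$ |

By the first and last rows, lowering the noise by a constant factor can raise the long-run scheduling error by a factor of order $\min\{n,d\}$.

## V. Algorithm Design

The wireless parameters enter our bounds only through $K_{\rm a}$ and $\sigma$. The bounds thus apply to each scheduler in [1], and it remains to choose the noise.

### A. DP Optimizer

**Corollary 1.** *Let $L\ge2\mu$. With the infimum taken over $\lambda\le1/L$, $\sigma>0$ and even $T$,*

$$c\min\{n,\sqrt d\}\le\inf\mathsf E\le C\min\big\{n,\sqrt{d\ln(2K_{\rm a})}\big\}.$$

*Proof.* See Appendix D. ∎

The bound (2) suggests that less noise always improves accuracy. In the worst case this is false. For $\ln K_{\rm a}\ll d\le n$, very small noise gives $\mathsf E\ge cd$. A ratio $\Theta$ near $\sqrt d$ gives both a smaller gap and better privacy.

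### B. Averaging at the Main Server

For $\Theta\le\Theta_-$, the gap of a single iterate is dominated by noise. The time-uniform bound allows the server to average out this noise without increasing the scheduling error.

**Corollary 2.** *Let Assumptions 1–3 hold, with $f$ quadratic and no further condition on the sample losses. If $\eta T\ge\max\{1,n\rho/\Theta_-\}$, then $\bar{\mathbf w}=\frac1T\sum_{t<T}\mathbf w_t$ satisfies*

$$\mathbb Ef(\bar{\mathbf w})-f(\mathbf w^*)\le\frac{CG^2}\mu\Big(\frac\beta{K_{\rm a}}+\frac d{K_{\rm a}^2\rho}\Big)+\frac{C\mu\|\mathbf w_0-\mathbf w^*\|^2}{(\eta T)^2}.$$

*Proof.* See Appendix D. ∎

The first two terms have the order of the error made by estimating a single mean from the scheduled samples with the Gaussian mechanism.

## VI. Conclusion

We have shown that the DP noise controls the scheduling error of Algorithm 1. Above a threshold, which we located up to a constant factor, the order $\beta^2$ falls to $\beta/K_{\rm a}$ for all time. We have also found the best worst-case gap over all tunings, up to a square-root logarithm.

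For $\Theta>\Theta_-$, our bounds need not match at intermediate horizons. We have not proved that the dependence on $\xi_2$ is sharp. The lower bounds concern Algorithm 1 and not all algorithms. The constants are not optimized, and we report no simulations.

## Appendix

From here on, $s$ denotes a round. Put $q=1-\eta$ and $W=\lceil1/\eta\rceil$, and define

$$M(\mathbf w)=\tfrac12\max_{k,k'}\|\nabla l_k(\mathbf w)-\nabla l_{k'}(\mathbf w)\|,\qquad \hat{\mathbf b}=\mathbf b/M,$$

with $\mathbf 0/0=\mathbf 0$. A subscript $t$ on $M,\mathbf b,\hat{\mathbf b}$ means evaluation at $\mathbf w_t$. Assumption 1 gives $M\le G$, and Assumption 4 gives $M^2\le\xi_1+\xi_2\|\nabla f\|^2$. The vector $\mathbf b$ is $\beta$ times the difference between the scheduled and the unscheduled mean gradient, so $\|\hat{\mathbf b}\|\le2\beta$.

The map $\Gamma(\mathbf w)=\mathbf w-\lambda\nabla f(\mathbf w)$ is $q$-Lipschitz. Hence $\mathbf y_t=\mathbf w_t-\tilde{\mathbf w}_t$ satisfies $\|\mathbf y_{t+1}\|\le q\|\mathbf y_t\|+\lambda\|\mathbf b_t\|$. By Cauchy–Schwarz,

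$$\|\mathbf y_t\|^2\le\frac{\lambda^2}\eta\sum_{s<t}q^{t-1-s}\|\mathbf b_s\|^2.\tag{3}$$

### A. Proof of Theorem 1

**Lemma 1.** *Let Assumption 2 hold. Fix $t\ge0$ and $E\ge0$, and let $\chi$ be the indicator of $\sum_{s<t}M_s^2\le E$. For an absolute constant $C_0$,*

$$\mathbb E\exp\Big(\frac{\chi\|\hat{\mathbf b}_t\|^2}{C_0(v+v^2E/\sigma^2)}\Big)\le2 .$$

*Proof.* Given $\mathcal A$, draw $k\in\mathcal A$ and $k'\notin\mathcal A$ uniformly and independently of the noise. Let $\mathcal A'$ be $\mathcal A$ with $k$ replaced by $k'$. Put

$$\mathbf h=\chi\frac{(\nabla l_k-\nabla l_{k'})(\mathbf w_t)}{M_t},\qquad \mathbf B=\chi\hat{\mathbf b}_t,\qquad \mathbf B^\circ=\mathbf B-\frac{\mathbf h}{2K_{\rm a}}.$$

Then $\|\mathbf h\|\le2$, and the average of $\beta\mathbf h$ over $k,k'$ is $\mathbf B$.

Consider the involution $(\mathcal A,k,k')\mapsto(\mathcal A',k',k)$, with the path $(\mathbf w_1,\dots,\mathbf w_t)$ held fixed. It changes the sign of $\mathbf h$ and preserves $\mathbf B^\circ$. Let $p_{\mathcal A}$ be the density of the path given $\mathcal A$, and let $\Lambda=\ln(p_{\mathcal A}/p_{\mathcal A'})$. The function

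$$p_{\mathcal A}\big(1-\tanh(\Lambda/2)\big)=\frac{2p_{\mathcal A}p_{\mathcal A'}}{p_{\mathcal A}+p_{\mathcal A'}}$$

is invariant under the involution. Therefore every bounded $F$ that changes sign under it satisfies

$$\mathbb EF=\mathbb E[F\tanh(\Lambda/2)].\tag{4}$$

By (1),

$$\Lambda=\sum_{s<t}\Big(\mathbf d_s^\top\mathbf z_s+\tfrac12\|\mathbf d_s\|^2\Big),\qquad \mathbf d_s=\frac{(\nabla l_k-\nabla l_{k'})(\mathbf w_s)}{K_{\rm a}\sigma}.$$

Put $V=4E/(K_{\rm a}\sigma)^2$. Let $N$ be the sum of those terms $\mathbf d_s^\top\mathbf z_s$, $s<t$, for which $\sum_{r\le s}M_r^2\le E$. This martingale has conditionally Gaussian increments whose variances sum to at most $V$. Hence $\|N\|_{L^p}\le C\sqrt{pV}$ for $p\ge2$. On $\{\chi=1\}$ we have $|\Lambda|\le|N|+V/2$, and so

$$\|\chi\tanh(\Lambda/2)\|_{L^p}\le\|N\|_{L^p}+\min\{1,V\}\le C\sqrt{pV}.$$

Let $x=(\mathbb E\|\mathbf B\|^p)^{1/p}$ and $\varphi(\mathbf y)=\|\mathbf y\|^{p-2}\mathbf y$. The Jacobian of $\varphi$ has norm at most $p\|\mathbf y\|^{p-2}$. Apply (4) to $F=\mathbf h^\top\varphi(\mathbf B^\circ)$ and use Hölder's inequality:

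$$\begin{aligned}x^p&=\beta\,\mathbb E\,\mathbf h^\top\big(\varphi(\mathbf B)-\varphi(\mathbf B^\circ)\big)+\beta\,\mathbb E\,\mathbf h^\top\varphi(\mathbf B^\circ)\\&\le2pv\,(x+1/K_{\rm a})^{p-2}+C\beta\sqrt{pV}\,(x+1/K_{\rm a})^{p-1}.\end{aligned}$$

If $x\ge p/K_{\rm a}$, then $x+1/K_{\rm a}\le(1+1/p)x$, and we obtain $x^2\le2epv+C\beta\sqrt{pV}\,x$. If $x<p/K_{\rm a}$, then $x\le2\beta$ gives $x^2\le2pv$. In both cases $x^2\le Cp(v+v^2E/\sigma^2)$. Expanding the exponential in a power series proves the lemma. ∎

Put $\gamma_0=C_0v$. The case $t=E=0$, with an arbitrary starting point, gives

$$\mathbb E\exp\big(\|\hat{\mathbf b}(\mathbf w)\|^2/\gamma_0\big)\le2\quad\text{whenever }\mathbf w\text{ is independent of }\mathcal A.\tag{5}$$

**Lemma 2.** *Let Assumptions 1–3 hold, and let $\Theta\le\Theta_-:=1/(36C_0)$. Then $m_t:=\mathbb E\exp\big(\|\hat{\mathbf b}_t\|^2/(2\gamma_0)\big)\le2$ for all $t\ge0$.*

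*Proof.* We use induction on $t$. The case $t=0$ follows from (5). Fix $t\ge1$ and put $t_0=(t-W)_+$.

We steer the full-participation run so that it ends at $\mathbf w_t$. Let $\mathbf w'_s=\tilde{\mathbf w}_s$ for $s\le t_0$. For $t_0\le s<t$, let

$$\mathbf w'_{s+1}=\Gamma(\mathbf w'_s)-\lambda(\mathbf h_s+\sigma\mathbf z_s),\qquad \mathbf h_s=\mathbf b_s-\frac{\Gamma(\mathbf w_s)-\Gamma(\mathbf w'_s)}{\lambda(t-s)}.$$

Then

$$\mathbf w_{s+1}-\mathbf w'_{s+1}=\Big(1-\frac1{t-s}\Big)\big(\Gamma(\mathbf w_s)-\Gamma(\mathbf w'_s)\big).$$

It follows that $\mathbf w'_t=\mathbf w_t$ and $\|\mathbf w_s-\mathbf w_s'\|\le\frac{t-s}{t-t_0}\|\mathbf y_{t_0}\|$. Since either $t-t_0=W$ or $\mathbf y_{t_0}=\mathbf 0$, we get $\|\mathbf h_s\|\le\|\mathbf b_s\|+\|\mathbf y_{t_0}\|/(\lambda W)$. By (3) and $\eta W\ge1$,

$$U:=\sum_{s=t_0}^{t-1}\frac{\|\mathbf h_s\|^2}{\sigma^2}\le\frac2{\sigma^2}\Big(\sum_{s=t_0}^{t-1}\|\mathbf b_s\|^2+\sum_{s<t_0}q^{t_0-1-s}\|\mathbf b_s\|^2\Big).$$

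The weights in the parentheses sum to at most $3/\eta$. Hence, for a deterministic probability vector $(\omega_s)_{s<t}$,

$$3U\le\frac{18\Theta}v\sum_{s<t}\omega_s\|\hat{\mathbf b}_s\|^2\le\sum_{s<t}\omega_s\frac{\|\hat{\mathbf b}_s\|^2}{2\gamma_0}.$$

Convexity and the induction hypothesis give $\mathbb Ee^{3U}\le2$.

Let $N=\sum_{s=t_0}^{t-1}\mathbf h_s^\top\mathbf z_s/\sigma$ and $Z=e^{-N-U/2}$. Each $\mathbf h_s$ is bounded and determined by $\mathcal A$ and the earlier noise. Set $\mathbf h_s=\mathbf 0$ for $s<t_0$. Under the probability measure with density $Z$, the set $\mathcal A$ is still uniform, and the vectors $\mathbf z_s+\mathbf h_s/\sigma$ are i.i.d. standard Gaussian and independent of $\mathcal A$.

These shifted vectors determine $\mathbf w'_t=\mathbf w_t$. Thus (5) gives $\mathbb E[Z\exp(\|\hat{\mathbf b}_t\|^2/\gamma_0)]\le2$. Since $\mathbb Ee^{2N-2U}=1$, two applications of Cauchy–Schwarz yield

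$$m_t^2\le2\,\mathbb EZ^{-1}=2\,\mathbb E\big[e^{N-U}e^{3U/2}\big]\le2\big(\mathbb Ee^{3U}\big)^{1/2}\le4 .\qquad∎$$

**Lemma 3.** *Under Assumptions 1–3, $\mathbb E\exp(\|\hat{\mathbf b}_t\|^2/\gamma_0)\le2e^J$ for all $t$, where $J=\frac d2\big(1+\ln(1+4n\Theta/(d\eta))\big)$.*

*Proof.* For $t=0$, use (5). Let $t\ge1$. By (3), $\|\mathbf y_t\|\le R:=2\beta G/\mu$. Given $\mathcal A$ and $\mathbf z_0,\dots,\mathbf z_{t-2}$, the law of $\mathbf w_t$ is

$$\mathcal N\big(\Gamma(\tilde{\mathbf w}_{t-1})+\mathbf y_t,\ \lambda^2\sigma^2\mathbf I_d\big).$$

Compare it with $\mathcal N\big(\Gamma(\tilde{\mathbf w}_{t-1}),(\lambda^2\sigma^2+R^2/d)\mathbf I_d\big)$. Completing the square shows that the ratio of the two densities is at most

$$\Big(1+\frac{R^2}{d\lambda^2\sigma^2}\Big)^{d/2}\exp\Big(\frac{d\|\mathbf y_t\|^2}{2R^2}\Big)\le e^J.$$

The second law does not depend on $\mathcal A$, so (5) applies to it. ∎

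We now prove the theorem. Use Lemma 2 if $\Theta\le\Theta_-$. Otherwise, the three entries of $D$ come from $\|\hat{\mathbf b}\|^2\le4vn$, from Lemma 1 with $E=TG^2$, and from Lemma 3 with Jensen's inequality. In every case,

$$\mathbb E\exp(\|\hat{\mathbf b}_t\|^2/\gamma)\le2\qquad(t\le T).$$

Integrating the tail gives $\mathbb E(\|\hat{\mathbf b}_t\|^2-\tau\gamma)_+\le2\gamma e^{-\tau}$. Since $\|\mathbf b\|^2\le\tau\gamma M^2+G^2(\|\hat{\mathbf b}\|^2-\tau\gamma)_+$, we obtain

$$\mathbb E\|\mathbf b_t\|^2\le\tau\gamma\big(\xi_1+\xi_2\mathbb E\|\nabla f(\mathbf w_t)\|^2\big)+2\gamma G^2e^{-\tau}.\tag{6}$$

Smoothness and $\lambda L\le1$ give

$$\mathbb E[\Delta_{t+1}\mid\mathcal A,\mathbf w_0,\dots,\mathbf w_t]\le\Delta_t-\frac\lambda2\|\nabla f(\mathbf w_t)\|^2+\frac\lambda2\|\mathbf b_t\|^2+C_3.\tag{7}$$

The recursion follows from (6), (7) and $\|\nabla f(\mathbf w_t)\|^2\ge2\mu\Delta_t$. The last assertion follows from (3) and (6) with $\tau=0$. ∎

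### B. Proof of Theorem 2

Let $\mathcal G_t$ be the event that $\|\hat{\mathbf b}_s\|^2\le\varepsilon$ for all $s<t$, and let $\mathcal G=\mathcal G_T$. The event $\mathcal G_{t+1}\subset\mathcal G_t$ is determined before $\mathbf z_t$ is drawn. By (7) and $\varepsilon\xi_2\le\frac12$,

$$\mathbb E[\Delta_{t+1}\mathbb 1_{\mathcal G_{t+1}}]\le\mathbb E\Big[\Big(\Delta_t-\frac\lambda4\|\nabla f(\mathbf w_t)\|^2\Big)\mathbb 1_{\mathcal G_{t+1}}\Big]+\frac{\lambda\varepsilon\xi_1}2+C_3.\tag{8}$$

Using $\|\nabla f(\mathbf w_t)\|^2\ge2\mu\Delta_t$ and iterating gives the stated bound.

It remains to bound the probability of $\mathcal G$. Summing (8) over $t$ gives

$$\mathbb E\sum_{t<T}M_t^2\mathbb 1_{\mathcal G_{t+1}}\le T\xi_1+\xi_2\Big(\frac{4\Delta_0}\lambda+2T\varepsilon\xi_1+2TL\lambda d\sigma^2\Big)\le4T\Xi .$$

By Markov's inequality, the sum exceeds $E=8T\Xi/\delta$ with probability at most $\delta/2$. Suppose that it does not, and that $\mathcal G$ fails. At the first $t$ with $\|\hat{\mathbf b}_t\|^2>\varepsilon$, we then have $\sum_{s<t}M_s^2\le E$. By Lemma 1, this has probability at most $\delta/(2T)$ for each $t$. A union bound completes the proof. ∎

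### C. Proof of Theorem 3

**Upper bounds.** The bound on $\mathsf S$ is part of Theorem 1. For the gap, put $\mathbf e=\mathbf w_t-\mathbf w^*$. Assumption 3 gives

$$\mathbf e^\top\nabla f(\mathbf w_t)\ge\frac{\|\nabla f(\mathbf w_t)\|^2}L,\qquad \mathbf e^\top\nabla f(\mathbf w_t)\ge\Delta_t+\frac\mu2\|\mathbf e\|^2.$$

Hence $\|\Gamma(\mathbf w_t)-\mathbf w^*\|^2\le(1-\eta/2)\|\mathbf e\|^2-\lambda\Delta_t$. Let $R_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$. Young's inequality with parameter $\eta/4$, together with (6) for $\tau=0$, gives

$$R_{t+1}\le(1-\eta/4)R_t-\lambda\mathbb E\Delta_t+\lambda Q,\qquad Q=10\gamma G^2/\mu+\lambda d\sigma^2.\tag{9}$$

In particular, $R_t\le e^{-\eta t/4}R_0+4Q/\mu$. Summing (9) over the second half of the rounds gives

$$\operatorname{avg}\Delta_t\le\frac{2R_{T/2}}{\lambda T}+Q\le2\mu e^{-\eta T/8}R_0+9Q.$$

Since $\lambda d\sigma^2=(vG^2/\mu)\,d/\Theta$, the upper bound on $\mathsf E$ follows.

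**Reduction of the lower bounds.** Let $f=\frac\mu2\|\mathbf w\|^2$ and $\mathbf w_0=\mathbf 0$. From $\eta\le\frac12$ we have $q\ge4^{-\eta}$, $\eta W\le\frac32$ and $\frac18\le q^W\le\frac12$.

If all sample losses equal $f$, then $\mathbf w_t=\tilde{\mathbf w}_t$ and

$$\mathbb E\Delta_t=\frac\mu2d\lambda^2\sigma^2\,\frac{1-q^{2t}}{1-q^2}.$$

This gives $\mathsf E\ge cd/\Theta$. Also $\mu\|\mathbf y_t\|^2\le4f(\mathbf w_t)+4f(\tilde{\mathbf w}_t)$. It therefore suffices to prove $\mathsf S\ge cD_*$ with instances that have this global loss.

We draw the pooled samples at random, independently of $\mathcal A$. A lower bound on average then holds for some fixed list of samples. Put

$$\pi_k=\frac1{\sqrt v}\Big(\frac{\mathbb 1_{k\in\mathcal A}}{K_{\rm a}}-\frac1K\Big),\qquad\text{so that}\qquad\sum_k\pi_k^2=1,\qquad\pi_k^2\le\frac1n.$$

First take $l_k=f-G(\epsilon_k-\bar\epsilon)w_1$, with independent uniform signs $\epsilon_k$ whose pooled mean is $\bar\epsilon$. Then $\mathbb E\|\mathbf y_t\|^2=(1-q^t)^2vG^2/\mu^2$, so $\mathsf S\ge c$. What remains is the following claim.

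*Claim.* There are absolute constants $\kappa_1,\kappa_2,m_0,\Theta_+>0$ with the following property. Let $\Theta\ge\Theta_+$, and let $m$ be an integer with $m_0\le m\le\min\{n,d\}$. If $m\le\kappa_1\Theta$ or $\eta T>e^{\kappa_2m\Theta}$, then $\mathsf S\ge cm$.

Indeed, apply the claim with

$$m=\Big\lfloor\min\Big\{n,\ d,\ \max\Big\{\kappa_1\Theta,\frac{\ln(\eta T)}{2\kappa_2\Theta}\Big\}\Big\}\Big\rfloor .$$

If this $m$ is smaller than $m_0$, then $D_*\le C$ and the bound $\mathsf S\ge c$ suffices.

**Step 1: The instance.** Only the first $m$ coordinates are used, and we ignore the others. Let $\mathcal C$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise distances at least $\frac14$. Distinct codewords $\mathbf u,\mathbf u'\in\mathcal C$ satisfy

$$1-\mathbf u^\top\mathbf u'\ge\tfrac1{32},\qquad\|\mathbf u-\mathbf u'\|\le8(1-\mathbf u^\top\mathbf u').\tag{10}$$

Put $\zeta=10^{-6}$ and $\theta=\zeta/64$. Define

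$$H(\mathbf w)=\max_{\mathbf u\in\mathcal C}\mathbf u^\top\mathbf w,\qquad\psi_{\mathbf u}(\mathbf w)=\Big(\min\Big\{\mathbf u^\top\mathbf w-\tfrac18,\ 64\min_{\mathbf u'\ne\mathbf u}(\mathbf u-\mathbf u')^\top\mathbf w\Big\}\Big)_+ .$$

At each point, at most one $\psi_{\mathbf u}$ is nonzero. Draw the samples $\mathbf x_k=(j_k,\epsilon_k,\epsilon'_k)$ independently and uniformly from $[m]\times\{\pm1\}^2$, and let

$$\phi_k(\mathbf w)=\zeta\epsilon_kw_{j_k}+\epsilon_k'\big(H(\mathbf w)-\theta\big)_++\epsilon_k\sqrt m\sum_{\mathbf u\in\mathcal C}u_{j_k}\psi_{\mathbf u}(\mathbf w).$$

The first term writes the imbalance of the scheduled samples into the model. The second rounds it to a codeword. The third pushes the model far along that codeword.

Each $\phi_k$ is $130$-Lipschitz. With $\bar\phi=\frac1K\sum_k\phi_k$ and $r_0=G\sqrt v/(130\mu)$, set

$$l_k(\mathbf w)=f(\mathbf w)-\frac{Gr_0}{130}(\phi_k-\bar\phi)(\mathbf w/r_0).$$

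These losses average to $f$ and satisfy Assumption 1 wherever they are differentiable.

The $\phi_k$ are affine near $\mathbf 0$ and locally affine off finitely many hyperplanes, which the later iterates avoid almost surely. Convolution with a smooth probability kernel of small support makes them smooth and preserves their Lipschitz constant. As the support shrinks, the first $T$ iterates are almost surely eventually unchanged. By Fatou's lemma, it suffices to analyze the piecewise affine version.

In units of $r_0$, the recursion is

$$\mathbf w_{t+1}=q\mathbf w_t+\eta\nabla\Phi(\mathbf w_t)-\varsigma\mathbf z_t,\qquad\varsigma^2=130^2\eta/\Theta,$$

where

$$\Phi(\mathbf w)=\zeta\mathbf g^\top\mathbf w+A\big(H(\mathbf w)-\theta\big)_++\sqrt m\sum_{\mathbf u}(\mathbf u^\top\mathbf g)\psi_{\mathbf u}(\mathbf w).$$

Here $g_j=\sum_{k:j_k=j}\pi_k\epsilon_k$ and $A=\sum_k\pi_k\epsilon_k'$. In these units, we must show that $\operatorname{avg}\|\mathbf y_t\|^2\ge cm$.

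**Step 2: Typical data and noise.** Fix $\mathcal A$. We have $\mathbb Eg_j^2=1/m$ and $\mathbb Eg_j^4\le3/m^2+1/(nm)\le4/m^2$. Hölder's inequality gives $\mathbb E|g_j|\ge1/(2\sqrt m)$.

By maximality of $\mathcal C$, we have $H(\mathbf g)\ge\|\mathbf g\|_1/\sqrt m-\|\mathbf g\|/4$, so $\mathbb EH(\mathbf g)\ge\frac14$. Since $H(\mathbf g)\le\|\mathbf g\|$ and $\mathbb E\|\mathbf g\|^2=1$, Cauchy–Schwarz gives $\Pr(H(\mathbf g)\ge\frac18)\ge\frac1{64}$.

The variable $A$ is symmetric and independent of $\mathbf g$, with $\mathbb EA^2=1$ and $\mathbb EA^4\le3$. The Paley–Zygmund inequality gives $\Pr(A\ge\frac12)\ge\frac3{32}$. Together with Markov's inequality, this shows that

$$H(\mathbf g)\ge\tfrac18,\qquad\|\mathbf g\|\le12,\qquad\tfrac12\le A\le12$$

holds with probability at least $1/2000$. We fix such data from now on. Then $\|\nabla\Phi\|\le1600\sqrt m$.

Let $\mathbf o_{s,t}=-\varsigma\sum_{r=s}^{t-1}q^{t-1-r}\mathbf z_r$, so that $\tilde{\mathbf w}_t=\mathbf o_{0,t}$. Each coordinate of $\mathbf o_{s,t}$ has variance at most $C/\Theta$. The process $q^{s-t}\mathbf o_{s,t}$ has independent symmetric increments, and $q^{4W}\ge8^{-4}$. Lévy's maximal inequality and $\mathbb Ee^{\|\mathbf z_r\|^2/4}=2^{m/2}$ give

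$$\Pr\Big(\max_{s\le t\le s+4W}\|\mathbf o_{s,t}\|>x\Big)\le2e^{m-cx^2\Theta}.\tag{11}$$

**Step 3: Traps.** Call $\mathbf u\in\mathcal C$ *good* if $\mathbf u^\top\mathbf g\ge2^{-13}$. For a good codeword, put

$$B_{\mathbf u}=A+\sqrt m\,\mathbf u^\top\mathbf g,\qquad\mathcal D_{\mathbf u}=\{P\mathbf u+\mathbf e:\ P\ge B_{\mathbf u}/2,\ \|\mathbf e\|\le B_{\mathbf u}/800\}.$$

Let $\mathcal D$ be the union of these sets.

Suppose that $\mathbf w=P\mathbf u+\mathbf e$ with $P\ge\frac1{16}$ and $\|\mathbf e\|\le P/200$. By (10), $(\mathbf u-\mathbf u')^\top\mathbf w>P/48$ for all $\mathbf u'\ne\mathbf u$. Hence, near this point, $H(\mathbf w)=\mathbf u^\top\mathbf w>\theta$ and $\psi_{\mathbf u}(\mathbf w)=(\mathbf u^\top\mathbf w-\frac18)_+$. Therefore

$$\nabla\Phi(\mathbf w)=\zeta\mathbf g+F\mathbf u,\quad\text{where }F\in\{A,B_{\mathbf u}\},\text{ and }F=B_{\mathbf u}\text{ if }P\ge\tfrac17.\tag{12}$$

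*Capture property.* Let $\mathbf u$ be good, let $\frac1{16}\le P_*\le B_{\mathbf u}/2$, and let $s'\ge s+2W$. Suppose that

- $\mathbf w_s=P\mathbf u+\mathbf e$ with $P\ge P_*$ and $\|\mathbf e\|\le P_*/400$, and
- $\|\mathbf o_{s,t}\|\le P_*/1600$ for $s\le t\le s'$.

Then $\mathbf w_{s'}\in\mathcal D_{\mathbf u}$.

To prove this, note that $\|\zeta\mathbf g\|\le P_*/1600$. By induction and (12), $\mathbf w_t=P_t\mathbf u+\mathbf e_t$, where

$$\mathbf e_t=q^{t-s}\mathbf e+(1-q^{t-s})\zeta\mathbf g+\mathbf o_{s,t},\qquad P_{t+1}=qP_t+\eta F_t .$$

The induction continues because $\|\mathbf e_t\|\le P_*/200$ and $F_t\ge P_*$. For the last inequality, either $F_t=B_{\mathbf u}$, or $P_*\le P_t<\frac17<A$.

Since $F_t\ge\frac12$, we have $P_t\ge\frac14$ for $t\ge s+W$. Hence $P_t\ge B_{\mathbf u}/2$ for $t\ge s+2W$. Finally, $\|\mathbf e_{s'}\|\le P_*/400\le B_{\mathbf u}/800$. This proves the property.

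Apply it with $P_*=B_{\mathbf u}/2\ge2^{-14}\sqrt m$, and use (11). There is an absolute $\kappa_2>0$ such that, for sufficiently large $\Theta_+$,

$$\Pr(\mathbf w_{s+h}\notin\mathcal D\mid\mathbf w_s)\le p_{\rm out}:=e^{-2\kappa_2m\Theta}\quad\text{if }\mathbf w_s\in\mathcal D\text{ and }2W\le h\le4W.\tag{13}$$

**Step 4: Fast entry when $m\le\kappa_1\Theta$.** Let $\mathbf u_t$ attain the maximum in $H(\mathbf w_t)$, with ties broken by a fixed rule. Define $o'_{s,t}$ like $\mathbf o_{s,t}$, with the scalars $\mathbf u_r^\top\mathbf z_r$ in place of $\mathbf z_r$. These scalars are i.i.d. standard Gaussian, so (11) also holds for $o'$.

Put $\nu=\theta/400$, and note that $\mathbf o_{s,t}=\mathbf o_{0,t}-q^{t-s}\mathbf o_{0,s}$. If $\kappa_1$ is small enough, then with probability at least $\frac12$,

$$\|\mathbf o_{s,t}\|\le\nu\quad\text{and}\quad|o'_{s,t}|\le\nu\qquad(0\le s\le t\le4W).$$

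We show that $\mathbf w_{4W}\in\mathcal D$ on this event.

Let $t_1$ and $t_2$ be the first rounds in which $H(\mathbf w_t)$ exceeds $\theta$ and $\frac18$, respectively. Before round $t_2$, all $\psi_{\mathbf u}$ are inactive. Thus, for $t\le t_2$,

$$\mathbf w_t=(1-q^t)\zeta\mathbf g+\sum_{s<t}p_{s,t}\mathbf u_s+\mathbf o_{0,t},\qquad p_{s,t}=\eta q^{t-1-s}A\,\mathbb 1_{H(\mathbf w_s)>\theta}.\tag{14}$$

Write $\Pi_t=\sum_{s<t}p_{s,t}$. Iterating $H(\mathbf w_{s+1})\ge\mathbf u_s^\top\mathbf w_{s+1}$ gives, for $t_1\le t\le t_2$,

$$H(\mathbf w_t)\ge q^{t-t_1}\theta+\zeta\sum_{s=t_1}^{t-1}\eta q^{t-1-s}\mathbf u_s^\top\mathbf g+\Pi_t-\nu.\tag{15}$$

We claim that, for $t_1\le t\le\min\{t_2,2W\}$,

$$(1-q^t)\zeta\,\mathbf u_t^\top\mathbf g\ \ge\ \frac\theta{128}+\sum_{s<t}p_{s,t}(1-\mathbf u_t^\top\mathbf u_s).\tag{16}$$

By induction, the sum in (15) is nonnegative. Substitute (14) into $H(\mathbf w_t)=\mathbf u_t^\top\mathbf w_t$ and compare with (15). Then (16) follows from $q^{2W}\theta-2\nu\ge\theta/128$. In particular, each of these $\mathbf u_t$ is good.

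Next we show that $t_2\le2W$. Suppose not. For $W\le t\le2W$, equation (14) and $\zeta H(\mathbf g)\ge8\theta$ give

$$H(\mathbf w_t)\ge4\theta-\Pi_t-\nu .$$

This forces $t_1\le W$, since otherwise $\Pi_W=0$ and $H(\mathbf w_W)>\theta$. By (15), we then also have $H(\mathbf w_t)\ge\Pi_t-\nu$. Adding the two bounds shows that $H(\mathbf w_t)>\theta$ for $W\le t\le2W$. Therefore $\Pi_{2W}\ge A/2\ge\frac14$ and $H(\mathbf w_{2W})>\frac18$, a contradiction.

At $t=t_2$, relations (10), (14) and (16) give

$$\|\mathbf w_t-\Pi_t\mathbf u_t\|\le9\zeta\|\mathbf g\|+\nu\le\tfrac1{6400}.$$

Since $H(\mathbf w_t)>\frac18$, it follows that $\Pi_t\ge\frac1{16}$. The capture property with $P_*=\frac1{16}$ now gives $\mathbf w_{4W}\in\mathcal D$.

Suppose also that $\eta T\le e^{\kappa_2m\Theta}$. Every $t\in[T/2,T]$ is at least $6W$, so $t-4W$ is a sum of at most $\eta T$ integers from $[2W,4W]$. By (13),

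$$\Pr(\mathbf w_t\in\mathcal D)\ge\tfrac12-\eta T\,p_{\rm out}\ge\tfrac14 .$$

All points of $\mathcal D$ have norm at least $c\sqrt m$. Hence $\operatorname{avg}\|\mathbf w_t\|^2\ge cm$.

**Step 5: Entry by noise when $\eta T>e^{\kappa_2m\Theta}$.** Fix a good $\mathbf u$, which exists because $H(\mathbf g)\ge\frac18$. We first choose a small absolute constant $\kappa_3>0$, and then take $m_0$ and $\Theta_+$ large enough.

Let $\mathbf w_t^+=q\mathbf w_t+\eta\nabla\Phi(\mathbf w_t)$, and let $\mathcal B_t$ be the event $\|\mathbf w_t^+\|\le\kappa_3\sqrt m$. By (12), this event is disjoint from $\{\mathbf w_t\in\mathcal D\}$ for small $\kappa_3$.

Put $h=\lceil\kappa_3/\eta\rceil\le W$ and $P_*=10^6\kappa_3\sqrt m$. Our choice of constants ensures that $\frac1{16}\le P_*\le B_{\mathbf u}/2$. On $\mathcal B_t$, the bounds $\eta(h-1)\le\kappa_3$ and $\|\nabla\Phi\|\le1600\sqrt m$ give

$$\|\mathbf w_{t+h}-\mathbf o_{t,t+h}\|\le1601\kappa_3\sqrt m .$$

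The vector $\mathbf o_{t,t+h}$ is independent of $\mathbf w_t$. It is isotropic Gaussian, with coordinate variance $\sigma_h^2\in[c\kappa_3/\Theta,\,C/\Theta]$. Shifting its density and using the symmetry of a ball gives

$$\Pr\big(\|\mathbf o_{t,t+h}-P_*\mathbf u\|\le\kappa_3\sqrt m\big)\ge e^{-P_*^2/(2\sigma_h^2)}\Pr\big(\|\mathbf o_{t,t+h}\|\le\kappa_3\sqrt m\big)\ge\tfrac12e^{-C\kappa_3m\Theta}.$$

Here $C$ does not depend on $\kappa_3$, so we may require $C\kappa_3\le\kappa_2/2$.

If this event and $\mathcal B_t$ both occur, then $\|\mathbf w_{t+h}-P_*\mathbf u\|\le P_*/400$. By (11), the later noise meets the condition of the capture property up to round $t+3W$ with probability at least $\frac12$. Thus, given $\mathcal B_t$, we have $\mathbf w_{t+3W}\in\mathcal D$ with probability at least $p_{\rm in}:=\frac14e^{-\kappa_2m\Theta/2}$. Together with (13),

$$\Pr(\mathbf w_{t+3W}\in\mathcal D)\ge\Pr(\mathbf w_t\in\mathcal D)-p_{\rm out}+p_{\rm in}\Pr(\mathcal B_t).$$

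Continue the recursion beyond round $T$, and sum over $T/2-1\le t\le T-2$. The differences of the first two probabilities sum to at most $3W$. Hence

$$\frac2T\sum_t\Pr(\mathcal B_t)\le\frac{6W/T+p_{\rm out}}{p_{\rm in}}\le40e^{-\kappa_2m\Theta/2}\le\frac12 .$$

Since $\mathbb E\|\mathbf w_{t+1}\|^2\ge\mathbb E\|\mathbf w_t^+\|^2$, we obtain $\operatorname{avg}\|\mathbf w_t\|^2\ge\kappa_3^2m/2$.

Steps 4 and 5 cover all cases of the claim. In each of them, for large $\Theta_+$,

$$\operatorname{avg}\|\mathbf y_t\|^2\ge\tfrac12\operatorname{avg}\|\mathbf w_t\|^2-Cm/\Theta\ge cm .$$

Multiplying by the probability $1/2000$ from Step 2 proves the claim and the theorem. ∎

### D. Proofs of the Corollaries

*Corollary 1.* For the upper bound, take $\lambda=1/L$. Since $v\ge1/(2K_{\rm a}^2)$, there is an even $T$ with $20\le\eta T\le C\ln(2K_{\rm a})$ and $e^{-\eta T/8}\le v$. Theorem 3 gives

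$$\mathsf E\le C\big(d/\Theta+\min\{n,1+\Theta\eta T\}\big).$$

Choosing $\sigma$ so that $\Theta=d$ gives $\mathsf E\le Cn$. Choosing $\Theta=\sqrt{d/(\eta T)}$ gives $\mathsf E\le C\sqrt{d\eta T}$.

For the lower bound, note that $\eta\le\frac12$. If $\eta T\ge20$, use Theorem 3 and $d/\Theta+D_*\ge c\min\{n,\sqrt d\}$. If $\eta T<20$, let all sample losses equal $\frac\mu2\|\mathbf w-\mathbf w^*\|^2$, with $\|\mathbf w_0-\mathbf w^*\|=G/\mu$. Then $\mathbb E\Delta_t\ge q^{2T}G^2/(2\mu)\ge cG^2/\mu$, so $\mathsf E\ge c/v\ge cn$. ∎

*Corollary 2.* Here $\Theta=n\rho/(2\eta T)\le\Theta_-$, so Lemma 2 gives $\mathbb E\|\mathbf b_t\|^2\le CvG^2$. Since $\nabla f$ is affine, summing (1) gives

$$\nabla f(\bar{\mathbf w})=\frac{\mathbf w_0-\mathbf w_T}{\lambda T}-\frac1T\sum_{t<T}(\mathbf b_t+\sigma\mathbf z_t).$$

Inequality (9) holds for every $\eta\le1$ and every start, and it gives $\mathbb E\|\mathbf w_0-\mathbf w_T\|^2\le4R_0+8Q/\mu$. Using $f-f(\mathbf w^*)\le\|\nabla f\|^2/(2\mu)$, we obtain

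$$\mathbb Ef(\bar{\mathbf w})-f(\mathbf w^*)\le C\Big(\frac{\mu R_0+Q}{(\eta T)^2}+\frac{vG^2}\mu+\frac{d\sigma^2}{\mu T}\Big).$$

As $\eta T\ge1$, the last two terms absorb the one containing $Q$. Substituting $\sigma^2/T=2G^2/(K_{\rm a}^2\rho)$ completes the proof. ∎

## References

[1] N. Tavangaran, M. Chen, Z. Yang, J. M. B. da Silva Jr., and H. V. Poor, "On differential privacy for federated learning in wireless systems with multiple base stations," arXiv:2208.11848, 2022.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, 2021.

[3] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[4] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability," arXiv preprint, 2023.

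[5] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779, 2021.

[6] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," arXiv:1411.2664, 2014.

[8] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," arXiv:1511.02513, 2015.

[9] V. Feldman and T. Steinke, "Calibrating noise to variance in adaptive data analysis," arXiv:1712.07196, 2017.

[10] W. Mou, L. Wang, X. Zhai, and K. Zheng, "Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints," in *Proc. COLT*, 2018.

[11] F. Futami and M. Fujisawa, "Time-independent information-theoretic generalization bounds for SGLD," in *Proc. NeurIPS*, 2023.

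[12] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," in *Proc. NeurIPS*, 2022.

[13] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. NeurIPS*, 2016.

[14] R. Livni, "The sample complexity of gradient descent in stochastic convex optimization," in *Proc. NeurIPS*, 2024.

[15] K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "The limits of post-selection generalization," in *Proc. NeurIPS*, 2018.

[16] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Relat. Fields*, 2007.

[17] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv preprint, 2023.

[18] D. Lacker and L. Le Flem, "Sharp uniform-in-time propagation of chaos," *Probab. Theory Relat. Fields*, 2023.

[19] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," arXiv:1506.02629, 2015.

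[20] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.
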